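# Ultimately Stationary Policies Suffice for All One-Switch Utility Functions at Once: Exact Planning for Goal-Directed MDPs with Unknown Risk Attitudes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact planners for one-switch utility functions must be given the utility function, which is rarely known and can differ among the people affected by a plan. We drop this requirement for finite goal-directed Markov decision problems with strictly negative rewards and a fixed start state. We first prove that every policy can be replaced by an ultimately stationary one that is at least as good for all linear, exponential and one-switch utility functions and all initial wealth levels simultaneously. The replacement is a finite table of randomized decisions followed by a stationary deterministic policy. The analogous statement is false for stochastic dominance of every finite order. We then develop two exact methods for integer rewards and rational probabilities. The first decides whether some policy meets a semialgebraic, possibly infinite, set of lower bounds on such expected utilities. The second maximizes the smallest margin if the set is compact. Both terminate in finite time, although we do not bound this time.

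**Keywords:** Markov Decision Problem, One-Switch Utility Function, Planning, Stochastic Dominance, Ultimately Stationary Policy

## 1. INTRODUCTION

One-switch utility functions describe people whose aversion to risk fades as they become richer [4]. Their optimal decisions depend on the wealth level, which takes infinitely many values in a Markov decision problem with cycles. Liu and Koenig [15] showed that exact planning is nevertheless possible for goal-directed Markov decision problems (GDMDPs), whose rewards are strictly negative. For a given one-switch utility function, a stationary policy is optimal below some wealth level, and backward induction handles the remaining levels.

Both the stationary policy and the threshold depend on the utility function, and the threshold is unbounded as the function varies. The result thus does not help a planner that knows the risk attitude only roughly, or that must produce a plan that nobody likes less than the current one. Such a planner faces a continuum of objectives, and it is not clear that a solution with a finite description exists.

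We prove that one always does. **In every GDMDP with a fixed start state, every policy is matched or beaten, for all linear, exponential and one-switch utility functions at once, by a single randomized policy that becomes stationary and deterministic after a finite cost** (Theorem 6). We make no assumptions about reaching the goal, finiteness of values or ties. The theorem applies to criteria such as minimax regret and to infinitely many constraints (Corollary 7). It also has a counterpart for all discount factors at once (Corollary 8). For integer rewards and rational probabilities, it leads to exact methods for semialgebraic sets of constraints (Theorem 9) and for maximin planning over compact semialgebraic sets (Theorem 10).

The closest earlier work concerns finitely many objectives. Feinberg and Shwartz proved that ultimately stationary policies suffice for finitely many discount factors, without and with constraints [9, 10]. Chatterjee, Forejt and Wojtczak decided the corresponding achievability problem [7], and Bahmani et al. studied the complexity of the unconstrained problem [1]. Thresholds are also known for other single objectives [2, 11]. Stationary policies suffice for the entropic value at risk in transient problems [20]. For finite horizons, one can compute a set that contains an optimal policy for each exponential utility function [16]. For finitely many exponential constraints on discounted costs, ultimately stationary policies give approximate solutions [14].

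The arguments for finitely many objectives use finitely many supporting hyperplanes and the fact that the largest discount factor eventually outweighs the others. A continuum of objectives offers neither, and its values can diverge at the boundary. We use instead a total order on value functions and show, with Descartes' rule of signs, that late decisions are governed by a single risk attitude.

## 2. UTILITY FUNCTIONS

Suppose that you manage a building whose heating has failed. You can *try* a repair, which costs each owner one unit and succeeds with probability 1/2, as often as you like. You can also *replace* the heating, which costs each owner three units and always succeeds. This repair problem is a small relative of the termite problem of [15]. Some owners want to keep trying, and others want to replace. They have compromised by flipping a fair coin before every step. You would like to offer them a better plan, but you do not know their utility functions.

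The candidates that we consider include the linear function $U(w)=w$, the concave exponential functions $-\gamma^w$ with $0<\gamma<1$, the convex exponential functions $\gamma^w$ with $\gamma>1$, and the one-switch functions

$$U(w)=w-D\gamma^w,\qquad D>0,\quad 0<\gamma<1.$$

All of them are *mixed exponential*, by which we mean that

$$U'(w)=\int x^{-w}\,\mu(dx)$$

for a nonnegative measure $\mu$ on $(0,\infty)$.

*Stochastic dominance of order $k$* means unanimous weak preference by all smooth $U$ with $(-1)^{j+1}U^{(j)}\ge0$ for $j=1,\dots,k$. Dominance of *infinite order* imposes these signs for all $j$. By Bernstein's theorem, the utility functions in the latter case are the mixed exponential ones whose measure is concentrated on $[1,\infty)$; see [6].

## 3. GOAL-DIRECTED MDPS

A GDMDP has a finite set of states, some of which are goal states. Each state $s$ in the set $S'$ of non-goal states has a finite nonempty set of actions. Action $a$ leads to $s'$ with probability $P(s'|s,a)$ at a real cost $c(s,a,s')>0$, the negative of the reward. Execution begins in a fixed state $s_0\in S'$ and ends in a goal state. We choose the unit of money so that all costs are at least one.

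Let $s_n$ and $a_n$ be the state and action at step $n$, and let $T_n$ be the cost accumulated before this step. Let $\kappa$ be the number of steps and $X$ the total cost. Both are infinite if no goal state is reached. The expected utility at initial wealth level $w$ is $E\,U(w-X)$, where $U(-\infty)$ is defined as a limit.

A policy assigns a distribution over actions to every history. Policies thus form a compact metrizable space in the product topology. Private coin flips add no power, since one can condition on the history. In particular, mixtures of policies are policies. A stationary and deterministic (SD) policy assigns one action to each non-goal state.

An *ultimately stationary (US) policy* consists of a threshold $N$, a table and an SD policy $\pi$, called its tail. In state $s$ with accumulated cost $t<N$, it draws an action from the table entry for $(s,t)$. For $t\ge N$, that is, at wealth levels of at most $w-N$, it follows $\pi$. The table is finite, since only finitely many accumulated costs are less than $N$.

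Every policy that follows $\pi$ at all costs $t\ge N$ has the same distribution of $X$ as a US policy. To see this, let the entry for $(s,t)$ be the conditional distribution of the action given that $(s,t)$ is visited. Induction on $t$ shows that the probabilities of all triples $(s,t,a)$ are preserved, as in [8].

## 4. PLANNING OBJECTIVES

One function of a real variable captures all of our objectives. For $x>0$, let $[c]_x=(x^c-1)/(x-1)$, with $[c]_1=c$ and with $[\infty]_x$ defined as a limit. The *profile* of a policy $\sigma$ is

$$H^\sigma(x)=E^\sigma [X]_x\in[1,\infty].$$

For a mixed exponential utility function, Tonelli's theorem gives

$$E^\sigma U(w-X)=U(w)-\int x^{-w}\,\frac{x-1}{\ln x}\,H^\sigma(x)\,\mu(dx),$$

where the fraction is one at $x=1$. For a one-switch utility function and $x=1/\gamma$, this becomes

$$E^\sigma U(w-X)=U(w)-H^\sigma(1)-D\gamma^w(x-1)H^\sigma(x).\tag{1}$$

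We say that $\tau$ *dominates* $\sigma$ if $H^\tau(x)\le H^\sigma(x)$ for all $x>0$. Equivalently, $\tau$ is at least as good as $\sigma$ for every mixed exponential utility function and every initial wealth level.

Since $[c+c']_x=[c]_x+x^c[c']_x$, we have

$$H^\sigma(x)=E^\sigma\sum_{n<\kappa}x^{T_n}\ell(s_n,a_n,x),\qquad \ell(s,a,x)=\sum_{s'}P(s'|s,a)\,[c(s,a,s')]_x\ge1.\tag{2}$$

The terms are nonnegative, continuous and nondecreasing in $x$. Hence $H^\sigma$ is nondecreasing and left-continuous, and $H^\sigma(x)$ is lower semicontinuous in $x$ and in $\sigma$. It is finite for $x<1$. Also,

$$E^\sigma\sum_{n<\kappa}x^{T_n}\le H^\sigma(x).\tag{3}$$

We use the same notation for policies that start in other states, and write $H^\pi(s,x)$ when the start state needs to be named.

We next recall the standard theory for one fixed $x$; compare [18]. For $s'\in S'$, let $W(s,a,s',x)=P(s'|s,a)x^{c(s,a,s')}$. The infimum $H^*(s,x)$ over all policies satisfies

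$$H^*(s,x)=\min_aQ^*(s,a,x),\qquad Q^*(s,a,x)=\ell(s,a,x)+\sum_{s'\in S'}W(s,a,s',x)H^*(s',x).$$

We call the minimizing actions *greedy*. Every SD policy with greedy actions is optimal from all states, as one sees by iterating the equation and dropping the nonnegative remainder.

Suppose that an SD policy $\pi$ is finite at $x$ from all states. Then $\sum_nW_\pi^n\ell_\pi$ converges. Thus $W_\pi$ has spectral radius less than one and $H^\pi=(\mathrm{Id}-W_\pi)^{-1}\ell_\pi$. Define

$$\Delta^\pi(s,a,x)=\ell(s,a,x)+\sum_{s'\in S'}W(s,a,s',x)H^\pi(s',x)-H^\pi(s,x).$$

Every policy $\rho$ that starts in $s$ and is finite at $x$ then satisfies

$$H^\rho(x)-H^\pi(s,x)=E^\rho\sum_{n<\kappa}x^{T_n}\Delta^\pi(s_n,a_n,x).\tag{4}$$

Indeed, the sum telescopes, and its remainder tends to zero by Eq. (3).

Finally, a *generalized polynomial* is a finite sum $\sum_i\lambda_ix^{t_i}$ with real exponents $t_0<t_1<\cdots$. By Descartes' rule of signs [19, Part V], a nonzero generalized polynomial has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes. By Cramer's rule, $\Delta^\pi(s,a,\cdot)$ is an analytic quotient of generalized polynomials on every open interval where $\pi$ is finite from all states. It therefore vanishes identically or has finitely many zeros there.

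## 5. STRUCTURAL FOUNDATION

We now show that every policy is dominated by a US policy. We first improve the policy until it cannot be improved further, and then show that its late decisions no longer matter.

We can leave the early decisions untouched. Fix a policy and a number $b\ge0$, and let $\Pi$ be the set of policies that agree with it on all histories of cost less than $b$. We call $\sigma\in\Pi$ *efficient* if every policy in $\Pi$ that dominates $\sigma$ has the same profile as $\sigma$.

**LEMMA 1.** *Every policy in $\Pi$ is dominated by an efficient one.*

**PROOF.** The policies in $\Pi$ that dominate a given one form a nonempty compact set, by lower semicontinuity. These sets are nested along every chain and thus have a common element. Zorn's lemma applies. □

From now on, $\sigma$ is efficient. Let

$$R=\sup\{x:H^\sigma(x)<\infty\}\in[1,\infty],\qquad I=(0,R).$$

We call a policy *finite* if its profile is finite on $I$. If $H^\tau\le H^\sigma$ on $I$, then $\tau$ dominates $\sigma$, by left-continuity.

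The next lemma provides a decision maker for whom $\sigma$ is optimal. Its preferences are linear but need not be representable by real numbers, as in Hausner's utility theory [12].

**LEMMA 2.** *There is a total preorder $\succeq$ on the real functions on $I$, preserved by addition and positive scaling, with the following properties.*

1. *If $f\ge0$ pointwise and $f$ is not identically zero, then $f\succ0$.*
2. *Suppose that, with positive probability, $\sigma$ follows a given history of cost $t\ge b$ to state $s$ and then executes $a$. Let $\rho$ be the conditional continuation of $\sigma$, beginning with $a$. Then $\rho$ is finite, and $x^t(H^\rho-H^\tau)\preceq0$ for every finite policy $\tau$ that starts in $s$.*

**PROOF.** Let $\mathcal N$ be the set of nonpositive functions that are not identically zero. Consider the functions $\lambda(H^{\sigma'}-H^\sigma)+f$ with $\lambda\ge0$, $f\ge0$ and finite $\sigma'\in\Pi$. They form a convex cone, since policies can be mixed. The cone misses $\mathcal N$, since $\sigma$ is efficient. By Zorn's lemma, it is contained in a maximal convex cone $\mathcal P$ that misses $\mathcal N$.

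Suppose that neither $f$ nor $-f$ is in $\mathcal P$. By maximality, $p_1+\lambda_1f$ and $p_2-\lambda_2f$ are in $\mathcal N$ for some $p_i\in\mathcal P$ and $\lambda_i>0$. Then $\lambda_2p_1+\lambda_1p_2\in\mathcal P\cap\mathcal N$, a contradiction. Defining $f\succeq f'$ by $f-f'\in\mathcal P$ therefore gives a total preorder with Property 1.

For Property 2, let $p>0$ be the probability of the history and action. Eq. (2) gives $p\,x^tH^\rho\le H^\sigma$, so $\rho$ is finite. Replacing this continuation by $\tau$ gives a finite $\sigma'\in\Pi$ with $p\,x^t(H^\tau-H^\rho)=H^{\sigma'}-H^\sigma\succeq0$. □

The preorder can be very irregular. The next two lemmas show that it nevertheless judges late decisions by their effect near one point $x^*$. The use of sign changes is borrowed from the theory of Tchebycheff systems [13].

In both lemmas, $d$ is a continuous function on $I$ with finitely many zeros, $e$ is a monic polynomial whose zeros are simple and lie in $I$, and $de\ge0$. A set of polynomials is *bounded* if their degrees and coefficients are bounded.

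**LEMMA 3.** *There are a sign $\chi\in\{-1,1\}$ and a point $x^*\in[0,R]$ with the following properties.*

1. *If $x^*<\infty$, then $\chi e(x^*)\ge0$. For every $\eta>0$ and every bounded set of polynomials $p$ with $\chi p(x^*)\ge\eta$, we have $x^t\,d\,p\succ0$ for all large $t$, uniformly in $p$.*
2. *If $x^*=\infty$, then $\chi=1$. The same conclusion holds for every bounded set of polynomials with a common degree and leading coefficients of at least $\eta$.*

**PROOF.** We first show that, for each nonzero polynomial $p$ and $f=d\,p$, either $x^tf\succ0$ for all large $t$ or $x^tf\prec0$ for all large $t$.

We may assume that $f>0$ near $R$. Let $y_1,\dots,y_k$ be the points where $f$ changes sign. For any $t_0<\dots<t_k$, linear algebra provides a nonzero $q=\sum_{i=0}^k\lambda_ix^{t_i}$ that vanishes at these points. By Descartes' rule, they are simple zeros and the only positive zeros of $q$, and the $\lambda_i$ strictly alternate in sign. We take $\lambda_k>0$. Then $qf\ge0$, and hence

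$$\sum_i\lambda_ix^{t_i}f\succ0.$$

If both $x^tf\succeq0$ and $x^tf\preceq0$ occurred for arbitrarily large $t$, we could choose the $t_i$ so that $(-1)^{k-i}x^{t_i}f\preceq0$ for all $i$. This contradicts the last inequality and proves the claim.

Choose $\chi$ so that $u_t=\chi x^td\succ0$ for large $t$. Let $x^*$ be the supremum of all $y\ge0$ such that $u_{t+1}\succ yu_t$ for large $t$. For $y>x^*$, the claim with $p=x-y$ gives $u_{t+1}\prec yu_t$ for large $t$.

Consider $p=\sum_{j=0}^mp_jx^j$ with $|p_j|\le C$, so that $x^t\,d\,p=\chi\sum_jp_ju_{t+j}$. Let $\delta>0$. If $x^*<\infty$, then for large $t$ each $u_{t+j}$ lies between $((x^*)^j-\delta)u_t$ and $((x^*)^j+\delta)u_t$ in the preorder. Thus

$$x^t\,d\,p\succeq\big(\chi p(x^*)-(m+1)C\delta\big)u_t.$$

If $x^*=\infty$, then $u_{t+j}\preceq\delta u_{t+m}$ for $j<m$ and large $t$. Thus

$$x^t\,d\,p\succeq(\chi p_m-mC\delta)u_{t+m}.$$

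We have $x^t\,d\,e\succ0$ by Lemma 2. The two estimates with $p=-e$ therefore force $\chi e(x^*)\ge0$ and $\chi=1$, respectively. For small $\delta$, they then give the stated conclusions.

It remains to show that $x^*\le R$. Otherwise $\chi=1$, and $p=(x-R)e$ satisfies $x^t\,d\,p\succ0$ for large $t$. This is impossible since $d\,p\le0$ on $I$. □

**LEMMA 4.** *Let $\mathcal H$ be a family of functions on $I$. Suppose that there are $C,\eta>0$ and an integer $m\ge0$ such that all $h\in\mathcal H$ satisfy the following conditions, with neighborhoods that do not depend on $h$.*

* *(a) $\operatorname{sign}(e)\,h\ge-C(1+x)^m$ wherever $d\ne0$.*
* *(b) In a neighborhood of each zero of $e$, $|h|\le C$ and $h$ is $C$-Lipschitz.*
* *(c) $\chi h\ge\eta$ at all points of $I$ in a neighborhood of $x^*$.*

*Then $x^t\,d\,h\succ0$ for all large $t$, uniformly in $h$.*

**PROOF.** It suffices to find polynomials $p$ with $d\,h\ge d\,p$ that form a set as in Lemma 3. The constants $C'$ and $C''$ below do not depend on $h$.

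Let $\bar h$ be the polynomial of degree less than $\deg e$ that agrees with $h$ at the zeros of $e$, with $\bar h=0$ if $e=1$. These polynomials form a bounded set by (b). Where $d\neq0$, write $h=\bar h+e\varphi$.

Near the zeros of $e$, the function $\varphi$ is uniformly bounded by (b). Elsewhere, $1/|e|$ and $\bar h/e$ are uniformly bounded. Hence (a) gives

$$\varphi\ge-C'(1+x)^m.$$

Since $de\ge0$, every polynomial lower bound $q$ on $\varphi$ gives $d\,h\ge d\,p$ for $p=\bar h+eq$. We choose $q$ in three cases.

*Case 1: $x^*<\infty$ and $e(x^*)=0$.* Take $q=-C'(1+x)^m$. Then $\chi p(x^*)=\chi h(x^*)\ge\eta$.

*Case 2: $x^*<\infty$ and $e(x^*)\ne0$.* Here $\chi=\operatorname{sign}e(x^*)$, so $\varphi\ge\eta/|e|-\bar h/e$ near $x^*$. On a smaller neighborhood, still independent of $h$, the function $\varphi$ is thus at least the uniformly bounded number

$$k_h=\frac{\eta}{2|e(x^*)|}-\frac{\bar h(x^*)}{e(x^*)}.$$

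Take $q=k_h-C''(x-x^*)^2(1+x)^m$ with $C''$ large. Then $q\le\varphi$ and $\chi p(x^*)=\eta/2$.

*Case 3: $x^*=\infty$.* Before constructing $\bar h$ and $\varphi$, replace $h$ by $x^jh$ with $j=\deg e+1$. This only shifts $t$ and changes the constants in (a) and (b). Now $h\ge\eta x^j$ for large $x$, so $q=\eta x/2-C''$ is a lower bound on $\varphi$ if $C''$ is large. The polynomial $p$ has degree $j$ and leading coefficient $\eta/2$. □

We now turn to the late decisions of $\sigma$. Let $B$ be the set of pairs $(s,a)$ such that $\sigma$ executes $a$ in $s$ with positive probability at arbitrarily large accumulated costs. There is an $N\ge b$ such that only pairs in $B$ are used at costs of at least $N$.

Assume that $B$ is not empty. Every non-goal successor of a pair in $B$ is visited at arbitrarily large costs, and so has an action in $B$. The pairs in $B$ thus form a smaller GDMDP. Until the end of Lemma 5, all policies other than $\sigma$, and the values $H^*$ and $Q^*$, refer to this smaller GDMDP. The late continuations of $\sigma$ show that $H^*$ is finite on $I$.

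Following Blackwell [5], we choose an SD policy $\pi$ that is optimal along a sequence of points increasing to $R$. It exists because there are finitely many SD policies, and it is finite from all states. Each function $\Delta(s,a,\cdot)=\Delta^\pi(s,a,\cdot)$ is nonnegative along the sequence. Since it vanishes identically or has finitely many zeros, it is nonnegative near $R$.

**LEMMA 5.** *$\Delta(s,a,x)=0$ for all $(s,a)\in B$ and $x\in I$.*

**PROOF.** Suppose not. Then $g=\big(\sum_B\Delta^2\big)^{1/2}$ has a finite set $Z$ of zeros in $I$. For $y\in Z$, let $m_y$ be the least order to which one of the functions $\Delta(s,a,\cdot)$ vanishes at $y$. Define

$$e=\prod_{y\in Z,\ m_y\text{ odd}}(x-y),\qquad d=g\operatorname{sign}(e),\qquad \alpha=\Delta/d.$$

Near $y$, the function $g$ is $|x-y|^{m_y}$ times a positive analytic function. Hence $d$ is analytic, and each $\alpha(s,a,\cdot)$ extends analytically to $I$. The latter also has limits at $0$ and $R$, because its square is a bounded quotient of generalized polynomials and its sign is constant near each end. On $[0,R]$, we have

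$$\sum_B\alpha^2=1,\qquad\alpha(s,\pi(s),x)=0.\tag{5}$$

Choose $\bar x\in I$ to the right of $Z$ such that $\alpha\ge0$ on $[\bar x,R)$. For a finite policy $\rho$ that starts in $s$, define

$$h^\rho(x)=E^\rho\sum_{n<\kappa}x^{T_n}\alpha(s_n,a_n,x).$$

By Eq. (4), $d\,h^\rho=H^\rho-H^\pi(s,\cdot)$. Let $\chi$ and $x^*$ be given by Lemma 3. We establish the three conditions of Lemma 4.

**First, $\operatorname{sign}(e)h^\rho$ is bounded below, uniformly in $\rho$.** It is nonnegative on $[\bar x,R)$. For $x<\bar x$ outside $Z$, we apply Eqs. (3) and (4) to an SD policy that is optimal at $x$ and obtain

$$H^\rho(x)-H^\pi(s,x)\ge H^*(s,x)-H^\pi(s,x)\ge-g(x)H^*(s,x)\ge-g(x)H^\pi(s,\bar x).$$

Dividing by $g(x)$ gives the bound.

**Second, the functions $h^\rho$ are uniformly bounded and uniformly Lipschitz near each $y\in Z$.** For all $(s,a)\in B$, the equation $\Delta(s,a,y)=0$ gives

$$\sum_{s'}W(s,a,s',y)H^\pi(s',y)\le H^\pi(s,y)-1.$$

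By continuity, there is a $\vartheta<1$ such that $\sum_{s'}W(s,a,s',x)H^\pi(s',y)\le\vartheta H^\pi(s,y)$ for all $(s,a)\in B$ and all $x$ near $y$. By induction,

$$E^\rho\big[x^{T_n};\,n<\kappa\big]\le C\vartheta^n\tag{6}$$

for all policies $\rho$ and these $x$. Since $T_n=O(n)$, the series for $h^\rho$ and its derivative are uniformly bounded near $y$.

Eq. (6) also holds near $0$, since $T_n\ge n$. There, the terms of $h^\rho$ with $n\ge1$ sum to $O(x)$, uniformly in $\rho$. The functions $h^\rho$ thus extend to $0$ and are equicontinuous at each point of $Z\cup\{0\}$.

**Third, some action in $B$ is uniformly bad near $x^*$.** We find $(s,a)\in B$, $\eta>0$ and a policy $\tau$ that starts in $s$ and follows $\pi$ after a fixed number of steps, such that

$$\chi(h^\rho-h^\tau)\ge\eta\quad\text{near }x^*\tag{7}$$

for all finite $\rho$ that start with $a$ in $s$. The neighborhood does not depend on $\rho$. There are three cases.

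*Case 1: $x^*=R$.* Lemma 3 gives $\chi=1$. By Eq. (5), some pair has $\alpha(s,a,R)>0$. Take $\tau=\pi$. Then $h^\tau=0$, and $h^\rho(x)\ge\alpha(s,a,x)$ on $[\bar x,R)$.

*Case 2: $x^*\in I\setminus Z$.* Lemma 3 gives $\chi=\operatorname{sign}d(x^*)$. Some pair has $Q^*(s,a,x^*)>H^*(s,x^*)$. Otherwise all actions would be greedy at $x^*$, so $\pi$ would be optimal there and $x^*$ would be in $Z$.

Let $\tau$ follow an SD policy that is optimal at $x^*$ for $n$ steps, and then follow $\pi$. As $n$ grows, $H^\tau(x^*)$ tends to $H^*(s,x^*)$ by Eq. (3). Fix $n$ with $H^\tau(x^*)<Q^*(s,a,x^*)$.

The function $H^\tau$ is continuous on $I$. The function $Q^*(s,a,\cdot)$ is lower semicontinuous, since $H^*$ is a minimum of finitely many profiles. Because $H^\rho\ge Q^*(s,a,\cdot)$, the differences $H^\rho-H^\tau$ have a common positive lower bound near $x^*$. Dividing by $g$ gives Eq. (7).

*Case 3: $x^*\in Z\cup\{0\}$.* By Eq. (6), the series for $h^\rho(x^*)$ converges uniformly over all policies. Let $\Phi(s)$ be the infimum of $\chi h^\rho(x^*)$ over the policies that start in $s$. It is finite and is approached by policies that follow $\pi$ after a fixed number of steps. It satisfies $\Phi(s)=\min_a\Psi(s,a)$, where

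$$\Psi(s,a)=\chi\alpha(s,a,x^*)+\sum_{s'}W(s,a,s',x^*)\Phi(s')$$

and $W=0$ at $x^*=0$.

Suppose that $\Psi(s,a)=\Phi(s)$ for all pairs in $B$. The actions of $\pi$ then give $\Phi=W_\pi\Phi$, so $\Phi=0$ by Eq. (6). Thus $\alpha(s,a,x^*)=0$ for all pairs, contradicting Eq. (5).

Some pair therefore has $\Psi(s,a)>\Phi(s)$. Choose $\tau$ with $\chi h^\tau(x^*)<\Psi(s,a)$. Every $\rho$ that starts with $a$ has $\chi h^\rho(x^*)\ge\Psi(s,a)$, and equicontinuity gives Eq. (7).

**Finally, we derive the contradiction.** The series for $h^\tau$ has finitely many nonzero terms, so $|h^\tau|\le C(1+x)^m$ for some $C$ and $m$. The functions $h^\rho-h^\tau$ in Eq. (7) thus satisfy all conditions of Lemma 4. Hence there is a $t_0$ such that

$$x^t(H^\rho-H^\tau)\succ0$$

for all $t\ge t_0$ and all finite $\rho$ that start with $a$ in $s$. Since $(s,a)\in B$, the policy $\sigma$ has such a continuation $\rho$ at some cost $t\ge\max(t_0,N)$. This contradicts Lemma 2. □

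The lemmas combine to give our main result.

**THEOREM 6.** *Consider any GDMDP with strictly positive costs and a fixed start state. For every policy and every $b\ge0$, there is a US policy that dominates it and has the same probabilities $P(X\le u)$ for all $u\le b$. This US policy is at least as good for all mixed exponential utility functions, including all one-switch utility functions, at all initial wealth levels.*

*Moreover, a policy that is efficient among all policies has the same distribution of total cost as some US policy.*

**PROOF.** By Lemma 1, we can pass to an efficient $\sigma\in\Pi$. All policies in $\Pi$ have the same probabilities $P(X\le u)$ for $u\le b$.

If $B$ is empty, then $\sigma$ executes no action at a cost of at least $N$, and we can attach any tail. Otherwise, Lemma 5 and Eq. (4) show that every continuation of $\sigma$ at a cost of at least $N$ has the same profile on $I$ as $\pi$. Switching to $\pi$ as soon as the cost is at least $N$ thus leaves the profile unchanged on $I\supseteq(0,1)$. By uniqueness of Laplace transforms, it leaves the distribution of $X$ unchanged.

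We extend $\pi$ arbitrarily to the remaining states and obtain a US policy as in Section 3. The last statement is the case $b=0$. □

We call an extended real-valued function $F$ on policies a *criterion* if it is lower semicontinuous and $F(\tau)\le F(\sigma)$ whenever $\tau$ dominates $\sigma$. One example is the maximal regret over any set of one-switch utility functions with finite optimal values. Another is any weighted average of exponential certainty equivalents of the cost, a form axiomatized by Mu et al. [17].

**COROLLARY 7.** *Consider minimizing a criterion in a GDMDP subject to any set of constraints $F_i\le\theta_i$ on criteria and finitely many constraints $P(X\le u_j)\ge p_j$. If the problem is feasible, then some US policy is optimal.*

**PROOF.** The feasible set is compact, so an optimal policy exists. Apply Theorem 6 to it with $b$ at least as large as all $u_j$. □

**COROLLARY 8.** *Consider any finite Markov decision problem with real rewards $r(s,a)$ and a fixed start state. For every policy, there is a randomized Markov policy that is stationary and deterministic after finitely many steps and has at least the same expected discounted reward for every discount factor in $(0,1)$.*

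**PROOF.** Rescale the rewards affinely into $[0,1]$. Construct a GDMDP in which each action makes its original transition, at cost 2, with probability 1/2. Otherwise it enters one of two goal states, at cost 1 with conditional probability $r(s,a)$ and at cost 2 otherwise. For $0<x<\sqrt2$, Eq. (2) gives

$$H^\sigma(x)=\sum_{n\ge0}\Big(\frac{x^2}2\Big)^n\Big(1+x-\frac x2\,E^\sigma r(s_n,a_n)\Big),$$

where the expectation refers to the original problem. The factor $x^2/2$ ranges over $(0,1)$, so Theorem 6 gives the result. □

## 6. EXACT SOLUTION METHODS

We now assume integer costs and rational probabilities. A *requirement* is a tuple $k=(\lambda_1,\dots,\lambda_m,x_1,\dots,x_m,\theta)$ with all $\lambda_i,x_i>0$. A policy *meets* it if

$$f_k(\sigma)=\sum_i\lambda_iH^\sigma(x_i)-\theta\le0.$$

By Eq. (1), a lower bound on an expected one-switch utility is a requirement with $m=2$. The input to our methods is a semialgebraic set $K$ of requirements, given by polynomial inequalities with rational coefficients. For example, $K$ can impose a lower bound for every $(D,\gamma)$ in a rectangle at initial wealth level zero.

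We use two standard facts [3]. First-order sentences over the real field are decidable. One can also compute a point with algebraic coordinates in every nonempty set defined by a first-order formula.

The profile of a US policy with a given threshold and tail $\pi$ is definable in this language, as a function of $x$ and the table. Indeed, $H^\pi(s,x)$ is finite if and only if the system $y=\ell_\pi+W_\pi y$, restricted to the states reachable from $s$, has a nonnegative solution. This solution is then unique and gives the values.

**THEOREM 9.** *For integer costs, rational probabilities and semialgebraic $K$, it is decidable whether some policy meets all requirements in $K$. If one does, then a US policy with algebraic probabilities that meets them can be computed.*

**PROOF.** Let $H_N^\sigma$ be the part of the sum in Eq. (2) with $T_n<N$. By the construction in Section 3, it is a polynomial in $x$ and the entries of a table. For $N=1,2,\dots$, we perform two first-order tests.

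1. If some US policy with threshold $N$ meets all requirements, we return one.
2. If no table meets all requirements with $H_N$ in place of $H$, we report infeasibility.

Both answers are correct, the second because $H_N\le H$. If the problem is feasible, then the first test eventually succeeds by Theorem 6.

The sets of policies that meet the truncated requirements are compact and decrease with $N$. Their intersection is the feasible set, since $H_N$ increases to $H$. If the problem is infeasible, then one of these sets is empty, and the second test succeeds. □

In particular, take a benchmark Markov chain with positive integer costs, rational probabilities and profile $H^0$. The requirements $H^\sigma(x)\le H^0(x)$, for all $x\ge1$ where $H^0$ is finite, form a semialgebraic set. It is thus decidable whether some policy stochastically dominates the benchmark at infinite order.

Exact optimization needs more. Enumerating thresholds eventually produces an optimal policy, but we also have to recognize it.

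**THEOREM 10.** *For integer costs, rational probabilities and nonempty compact semialgebraic $K$, let*

$$F^*=\min_\sigma F(\sigma),\qquad F(\sigma)=\sup_{k\in K}f_k(\sigma).$$

*It is decidable whether $F^*$ is finite. If it is, then $F^*$ is algebraic, and both $F^*$ and a US policy that attains it can be computed in finite time.*

**PROOF.** Let $z$ be the largest $x_i$ that occurs in $K$. Then $F(\sigma)$ is finite if and only if $H^\sigma(z)$ is finite. We can thus decide finiteness of $F^*$ by checking all SD policies.

Assume that $F^*$ is finite. Delete all states with $H^*(s,z)=\infty$ and all actions that can lead to them. Policies with finite $F$ never use these. Some SD policy $\pi_0$ is now finite at $z$ from all states.

Let $F_N$ be the minimum of $F$ over US policies with threshold $N$. It is attained, algebraic and computable. By Corollary 7, $F_N=F^*$ for all large $N$.

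A probability measure $\mu$ on $K$ induces a finite measure $\nu$ on $(0,z]$ through $\int\phi\,d\nu=\int\sum_i\lambda_i\phi(x_i)\,d\mu$. A *certificate* for a number $v$ consists of a finitely supported $\mu$, an SD policy $\pi$ and an integer $M\ge1$ such that:

* (C1) $\pi$ is finite from all states at all atoms of $\nu$.
* (C2) $\int_{[y,z]}x^M\Delta^\pi(s,a,x)\,d\nu\ge0$ for all $y$, $s$ and $a$.
* (C3) $\int f_k(\tau)\,d\mu\ge v$ for each of the finitely many deterministic US policies $\tau$ with threshold $M$ and tail $\pi$.

In round $N$, our method computes $F_N$. It stops if $F_N$ has a certificate with $M\le N$ and at most $N$ atoms of $\mu$, which is a first-order test. We show that certificates are sound and that $F^*$ has one.

**A certificate for $v$ implies $F^*\ge v$.** For $t\ge M$, the function $x^{t-M}$ is nonnegative and nondecreasing. Summation by parts and (C2) thus give $\int x^t\Delta^\pi\,d\nu\ge0$.

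Take any $\sigma$ with finite $F(\sigma)$. By Eq. (4), switching to $\pi$ once the cost is at least $M$ does not increase $\int f_k\,d\mu$. The resulting profile is a mixture of the profiles in (C3). Hence $F(\sigma)\ge\int f_k(\sigma)\,d\mu\ge v$.

**There is a certificate for $F^*$.** The functions $k\mapsto f_k(\sigma)$ with $H^\sigma(z)<\infty$ are continuous and form a convex set. This set misses the open convex set of continuous functions on $K$ whose maximum is less than $F^*$. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ with

$$\int f_k(\sigma)\,d\mu\ge F^*\quad\text{whenever }H^\sigma(z)<\infty.\tag{8}$$

Partition $(0,z]$ into finitely many cells, each a point or an open interval, with two properties. On each cell, every SD policy is finite from all states either everywhere or nowhere. In the former case, each of its functions $\Delta$ has a constant sign, possibly zero. Such a partition exists by semialgebraicity. List the cells of positive $\nu$-measure from right to left as $J_1,J_2,\dots$, and pick $y_i\in J_i$.

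Keep only the actions that are greedy at $y_1$. In the resulting GDMDP, keep only those that are greedy at $y_2$, and so on. Let $\pi$ be an SD policy that uses the surviving actions. It is optimal at every stage. For every pair $(s,a)$, the sequence $\Delta^\pi(s,a,y_1),\Delta^\pi(s,a,y_2),\dots$ is therefore zero or has a positive first nonzero entry.

In particular, $\Delta^\pi\ge0$ on $J_1$, so $H^\pi\le H^{\pi_0}$ there by Eq. (4). By monotonicity, $H^\pi$ is bounded on all listed cells, and so is $\Delta^\pi$.

Fix a pair $(s,a)$ whose sequence is not zero, and let $J_i$ be the first cell on which $\Delta^\pi$ is nonzero. Every point of $J_i$ exceeds every point of the later cells. For large $M$, the positive integral of $x^M\Delta^\pi$ over $J_i$ therefore exceeds the integral of $x^M|\Delta^\pi|$ over the later cells. We fix an $M$ that works for all pairs, which gives (C2).

Let $\tau$ be as in (C3), and let $\tau_n$ follow $\tau$ for $n\ge M$ steps and then follow $\pi_0$. Eq. (8) applies to $\tau_n$. On the listed cells,

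$$|H^{\tau_n}(x)-H^\tau(x)|\le C\,E^\tau\big[x^{T_n};\,n<\kappa\big].$$

By Eq. (3), the right-hand side is bounded and tends to zero. Dominated convergence gives (C3) with $v=F^*$.

It remains to make $\mu$ finitely supported. Almost every $k$ has all of its $x_i$ in the listed cells, and we restrict attention to such $k$. The mean of an integrable random vector in a finite-dimensional space is a finite convex combination of its values. We can thus replace $\mu$ by a finitely supported probability measure on these $k$ that preserves the integrals in (C3) and all integrals $\int_{J_i}x^M\Delta^\pi(s,a,x)\,d\nu$.

Now (C1) and (C3) hold. So does (C2), because $\Delta^\pi$ has a constant sign on each cell, so each integral in (C2) lies between two preserved sums over whole cells. □

## 7. EXAMPLES

We first return to the repair problem. Let $\pi$ be the policy that replaces the heating at once. Then

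$$\Delta^\pi(\text{try},x)=\tfrac x2\,(x^2-x-1),$$

which changes sign from negative to positive at the golden ratio $\phi$. Let $m_t$ be the probability that a policy tries a repair at accumulated cost $t$, and let $G(x)=\sum_tm_tx^t$. By Eq. (4), the profile of the policy, where finite, is

$$1+x+x^2+\tfrac x2\,(x^2-x-1)\,G(x).$$

The coin-flipping compromise has $G(x)=2/(4-x)$ for $x<4$, and an infinite profile for $x\ge4$. Another policy dominates it if its function $G$ is at least as large on $(0,\phi)$ and at most as large on $(\phi,4)$. The constant function $2/(4-\phi)\approx0.84$ has this property.

You can therefore propose to try a single repair with probability $2/(4-\phi)$, and to replace the heating if you do not try or if the repair fails. The expected cost drops from about 2.67 to about 2.58. By Eq. (1), every owner with a one-switch utility function strictly prefers this plan, whatever their parameters and wealth level.

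Both randomization and memory are needed here. Letting $D$ grow in Eq. (1) shows that every policy acceptable to all such owners has $G(\phi)=2/(4-\phi)$. Deterministic policies have $G(\phi)=0$ or $G(\phi)\ge1$. The only stationary randomized policy with the required value is the compromise itself.

Our second example shows that Theorem 6 depends on the class of utility functions. It fails, for instance, for the class of all increasing concave functions.

**PROPOSITION 11.** *For every finite $k\ge1$, there is a GDMDP with one non-goal state and two actions in which some policy is not stochastically dominated at order $k$ by any US policy.*

**PROOF.** Let $L=2k+2$, and let $\delta^k$ be the $k$-th forward difference operator. Define $\omega_1,\dots,\omega_L$ by the identity

$$\sum_j\omega_jf(j)=\delta^kf(1)-\delta^kf(k+2).$$

These numbers sum to zero. Each of the actions $+1$ and $-1$ stays in the non-goal state with probability 1/2 at cost $L$. Action $\pm1$ enters the $j$-th of $L$ goal states at cost $j$ with probability $1/(2L)\pm\eta\omega_j$, where $\eta>0$ is small.

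Let $y_n$ be the expected action at step $n$, given that this step is reached. For every $f$ of polynomial growth,

$$Ef(X)=C_f+\eta\sum_n2^{-n}y_n\big[\delta^kf(nL+1)-\delta^kf(nL+k+2)\big],$$

where $C_f$ does not depend on the policy.

The arguments of $\delta^kf$ in this sum are spaced $k+1$ apart. For one such argument $p$, obtain $f$ by integrating a smooth nonnegative bump supported in $(p,p+k)$ a total of $k$ times from $-\infty$. Then $U(w)=-f(-w)$ satisfies the sign conditions of order $k$. Also, $\delta^kf$ is positive at $p$ and zero at all other arguments.

The choices $p=nL+1$ and $p=nL+k+2$ show that a policy can dominate another at order $k$ only if both have the same $y_n$ for all $n$. The sequence $y_n$ is eventually constant for US policies, but not for the policy that alternates between the two actions. □

## 8. CONCLUSIONS

The threshold structure that Liu and Koenig found for each individual one-switch utility function survives when all of these functions must be served at once, provided that finitely many decisions may be randomized. For integer costs and rational probabilities, this makes exact planning possible with semialgebraic sets of requirements, and exact maximin planning possible when these sets are compact.

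Our proof of the structure theorem is not constructive, so it gives no bound on the number of rounds that the two methods need. Finding such a bound remains open, as does finding a counterpart of the theorem for undiscounted problems with both gains and losses.

## 9. REFERENCES

[1] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[2] C. Baier, J. Klein, S. Klüppelholz, and S. Wunderlich. Maximizing the conditional expected reward for reaching the goal. In *Proceedings of TACAS*, 2017.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[4] D. E. Bell. One-switch utility functions and a measure of risk. *Management Science*, 34(12):1416–1424, 1988.

[5] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2):719–726, 1962.

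[6] J. Caballé and A. Pomansky. Mixed risk aversion. *Journal of Economic Theory*, 71(2):485–513, 1996.

[7] K. Chatterjee, V. Forejt, and D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In *Proceedings of LPAR*, 2013.

[8] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.

[9] E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1):152–168, 1994.

[10] E. A. Feinberg and A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research*, 20(2):302–320, 1995.

[11] V. Freire, K. V. Delgado, and W. A. S. Reis. An exact algorithm to make a trade-off between cost and probability in SSPs. In *Proceedings of ICAPS*, 2019.

[12] M. Hausner. Multidimensional utilities. In *Decision Processes*. John Wiley & Sons, 1954.

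[13] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[14] U. Kumar M, S. P. Bhat, V. Kavitha, and N. Hemachandra. Approximate solutions to constrained risk-sensitive Markov decision processes. arXiv:2209.14963, 2022.

[15] Y. Liu and S. Koenig. An exact algorithm for solving MDPs under risk-sensitive planning objectives with one-switch utility functions. In *Proceedings of AAMAS*, 2008.

[16] A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

[17] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. *Econometrica*, 92(4), 2024.

[18] S. D. Patek. On terminating Markov decision processes with a risk averse objective function. *Automatica*, 37(9):1379–1386, 2001.

[19] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

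[20] X. Su, J. Grand-Clément, and M. Petrik. Risk-averse total-reward MDPs with ERM and EVaR. arXiv:2408.17286, 2024.
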